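# Eigenvector Statistics from Level Statistics beyond Random Matrix Theory: Gaussian Pencils and Random-Phase Anderson Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xiao, and Ryu found by the replica method that level correlations determine the eigenvector overlaps of large non-Hermitian random matrices. They asked whether this persists at localization transitions. We prove, in two families of models, that it does not require ergodic eigenvectors once the overlaps are weighted by the covariance of the Gaussian disorder. For nondegenerate Gaussian matrix pencils, including lattices in any dimension and at any disorder strength, finite-size forms of their bulk and hard-edge relations hold exactly. For Anderson models with Gaussian on-site disorder and random hopping phases, the bulk relation holds asymptotically at the band center if the density of states is bounded below and the inverse participation ratio is $o(\log^{-3}N)$. One constant in that relation is fixed by the decay of correlations. For pencils built from $O(N)$ rank-one terms, we also prove that the eigenvector entropy equals a logarithmic integral of one minus the level compressibility, up to a bounded error. If the pair correlation is bounded at short distances and the logarithmically averaged compressibility tends to $\chi$, this gives the non-Hermitian Bogomolny–Giraud relation $D_1+\chi=1$.

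## I. Introduction

The complex spectra of chaotic open systems are modeled by non-Hermitian random matrices, whose bulk statistics fall into the classes A, AI$^\dagger$, and AII$^\dagger$ [1]. Their eigenvectors are not orthogonal. The standard measure of this effect is the Chalker–Mehlig overlap $O_{ab}=\langle L_a|L_b\rangle\langle R_b|R_a\rangle$ of biorthonormal left and right eigenvectors [2]. It also gives the covariance of eigenvalue velocities under a random perturbation [3].

Chen, Xiao, and Ryu [4], building on the spectral duality of Ref. [5], used replica $\sigma$ models to obtain overlaps and level correlations from common generating functions in ten symmetry classes. In the bulk, their result implies
$$
o_2(t)=\frac1{t^2}\int_0^t t'\,[r_2(t')-1]\,dt'. \tag{1}
$$
Here $t$ is the squared unfolded distance between two eigenvalues, $r_2$ is their pair correlation, and $o_2$ is the normalized off-diagonal overlap. The derivation is zero-dimensional, but Eq. (1) mentions neither the ensemble nor its symmetry. They left open whether it holds at localization transitions and in intermediate regimes.

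Non-Hermitian Anderson transitions have been studied numerically [6,7], and Poisson and Ginibre regimes have been established for block band matrices [8]. In Hermitian systems, Chalker, Kravtsov, and Lerner [9] proposed that the critical level compressibility $\chi$ is tied to a fractal dimension of the eigenvectors. Bogomolny and Giraud [10] conjectured the form $\chi+D_1=1$, with $D_1$ the normalized information dimension, and recent numerics support it [11].

Here we show that the relations of Ref. [4] are Ward identities. In the models we treat, moving the spectral parameter is equivalent to adding a random perturbation, and the relations follow by integration by parts. We never need to compute the level statistics or locate a transition. The same approach connects the compressibility to the eigenvector entropy. The overlaps must be weighted by the disorder covariance: for the unweighted $O_{ab}$, Eq. (1) fails in a simple example with intermediate statistics.

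Several ingredients come from earlier work. That spectral and parametric separations enter random-matrix correlations through one variable was found with replicas in Ref. [12]. Kac–Rice formulas for eigenvectors were developed in Ref. [13], and a variance-weighted diagonal overlap appears in Ref. [8]. Hermite expansions of logarithmic potentials are used for zeros of Gaussian analytic functions and of polynomials in them [14,15]. Our entropy argument uses complex versions of Wegner's spectral averaging [16] and of the eigenvector–eigenvalue identity [17].

Section II defines the models and states four theorems. Section III proves the results for pencils, and Sec. IV treats the Anderson models. Section V gives a solvable check and the counterexample, and Sec. VI concludes. The Appendix justifies two limiting steps.

## II. Summary of Main Results

### A. Models

**Gaussian pencils.** Fix arbitrary square matrices $X_1,\dots,X_M$, and put $B(\xi)=\sum_e\xi_eX_e$. We study the generalized eigenvalue problem
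$$
B(\xi)|R\rangle=z\,B(\zeta)|R\rangle, \tag{2}
$$
where $\xi$ and $\zeta$ are independent standard complex Gaussian vectors. We assume throughout that the pencil is *nondegenerate*: $\det B=D^{d}$, where $D$ is a polynomial of degree $N\ge1$ without repeated factors. Here $d=1$, or $d=2$ with Kramers degeneracy. Each Kramers pair is counted once.

The choice $X_{xy}=\sigma_{xy}|x\rangle\langle y|$ gives a lattice or band model with any variance profile. The ratio of on-site to hopping variances sets the disorder strength. Symmetric or self-dual $X_e$ give the other two bulk classes. Unitary mixing of $\xi$ and $\zeta$ shows that all points of the Riemann sphere are spectrally equivalent, so we may place one eigenvalue at $0$.

**Random-phase Anderson models.** These are ordinary eigenvalue problems on $N$ sites,
$$
H=T+\operatorname{diag}(\xi), \tag{3}
$$
with standard complex Gaussian $\xi$ and independent hopping $T$. We assume one of the following:

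- For every diagonal unitary $U$, the matrix $UT$ has the law of $T$.
- For every diagonal unitary $U$, the matrix $UTU$ has the law of $T$.

The first condition covers $T_{xy}=J_{xy}e^{i\theta_{xy}}$ with independent uniform phases (class A). The second covers the symmetric version, $T_{xy}=T_{yx}$ (class AI$^\dagger$). The graph and the amplitudes $J_{xy}$ are arbitrary.

### B. Eigenvector Overlaps and Normalization

In both models, let $v_a(e)=\partial z_a/\partial\xi_e$ be the velocity of the eigenvalue $z_a$. We define the weighted overlap and the normalized intensity by
$$
\Omega_{ab}=\sum_e v_a(e)\overline{v_b(e)},\qquad p_a(e)=\frac{|v_a(e)|^2}{\Omega_{aa}}. \tag{4}
$$
For a lattice pencil with $\langle L_a|B(\zeta)|R_a\rangle=1$, perturbation theory gives
$$
\Omega_{ab}=\sum_{x,y}\sigma_{xy}^2\,\langle L_a|x\rangle\langle x|L_b\rangle\langle R_b|y\rangle\langle y|R_a\rangle. \tag{5}
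$$
For $\sigma_{xy}=1$ this is the Chalker–Mehlig expression. For the model (3), Eq. (5) holds with $\sigma_{xy}=\delta_{xy}$ and $\langle L_a|R_a\rangle=1$.

We write $\mathbb E$ for the ensemble average and $\langle\cdot\rangle$ for the average conditioned on an eigenvalue $z_a=0$. Let $R_1$ be the mean eigenvalue density, and set
$$
Z=\pi R_1(0),\qquad s=|z|^2,\qquad t=Zs .
$$
We will see that $\langle\Omega_{aa}\rangle=1$ in both models and that $Z=N$ for pencils. For test functions $h$ on $(0,\infty)$, define
$$
\Big\langle\sum_{b\ne a}h(t_b)\,\big\{1,\ \operatorname{Re}\Omega_{ab},\ \Omega_{aa}\Omega_{bb}\big\}\Big\rangle=\int h\,\{r_2,\ o_2,\ w_2\}\,dt. \tag{6}
$$
These correspond to $\pi^2R_2$, $\pi\mathcal O_2/\mathcal O_1$, and $\mathcal W_2/\mathcal O_1^2$ in Ref. [4]. For the model (3) we use only $r_2\,dt$ and $o_2\,dt$, understood as measures.

Finally, $\mathcal N$ counts all eigenvalues with $|z_b|^2\le s$. We regard it as a function of $s$ or $t$. Primes on functions denote derivatives in $t$.

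### C. Bulk Overlaps

**Theorem 1.** *For every nondegenerate Gaussian pencil, there are numbers $K(k)\ge0$ such that*
$$
\mathcal P_2(t)=1+\frac2N\sum_{k\ge1}K(k)\Big(1+\frac tN\Big)^{-k} \tag{7}
$$
*satisfies, for all $t>0$,*
$$
w_2=\frac{1+\mathcal P_2}{2(1+t/N)},\qquad
o_2=\frac{(t\mathcal P_2)'-1}{2},\qquad
r_2=\frac{(t^2\mathcal P_2)''}{2}-\frac{(t^2w_2)'}{N}. \tag{8}
$$
*In particular,*
$$
0\le o_2(t)-\frac1{t^2}\int_0^t t'[r_2(t')-1]\,dt'\le\frac{t+\langle\mathcal N(t)\rangle}{N}. \tag{9}
$$

Apart from the explicit $1/N$ terms, Eq. (8) consists of the three bulk relations of Refs. [4,5,12]. Equation (7) is a discrete version of $1+2\int_0^\infty K(\tau)e^{-t\tau}d\tau$, the Poisson transform of a Hermitian pair correlation with form factor $K$. The model enters only through $K$, which is nonnegative in every phase.

For the ordinary eigenvalue problem, the error is controlled by the inverse participation ratio $I=\langle\sum_xp_a(x)^2\rangle$.

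**Theorem 2.** *Fix $\rho,t_0>0$. Consider a random-phase Anderson model with $Z\ge\rho N$ and $N\ge N_0(\rho,t_0)$. There is a real number $c$ such that, for every smooth $g$ compactly supported in $(0,t_0)$,*
$$
\left|\int g(t)\Big\{o_2(t)-\frac1{t^2}\int_0^t t'[r_2(t')-c]\,dt'\Big\}dt\right|
\le C\Big[(I\log^3N)^{1/4}+N^{-1/4}\log N\Big]. \tag{10}
$$
*The constant $C$ depends only on $g$, $\rho$, and $t_0$.*

*Suppose that, along a sequence of such models with $N\to\infty$, we have $I\log^3N\to0$, that $r_2\,dt$ converges vaguely on $[0,\infty)$, and that $o_2$ converges as a distribution on $(0,\infty)$. If the limits are functions with $r_2\to1$ and $o_2\to0$ at infinity, they satisfy Eq. (1) almost everywhere.*

The condition on $I$ is much weaker than ergodicity. It holds whenever $I$ decays as a power of $N$, as expected for multifractal states at a transition. A constant is fixed by the large-distance behavior in Ref. [4] as well.

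When $r_2-1$ is integrable, Eq. (1) gives $1+\int o_2\,dt=1+\int(r_2-1)\,dt$. The right side is the compressibility, which therefore equals the total overlap of a mode with itself and its microscopic neighbors.

### D. Hard-Edge Overlaps

To describe a hard edge, split the $X_e$ into two groups and consider
$$
B(\xi,0)|R\rangle=z\,B(0,\zeta)|R\rangle .
$$
In the seven hard-edge classes of Ref. [4], the first group obeys the symmetries of the Hamiltonian. The second group transforms under them as the identity matrix does. For $e$ in either group, $v_a(e)$ is the derivative of $z_a$ when a multiple of $X_e$ is added to the matrix on the left. The overlap (4) sums over both groups.

**Theorem 3.** *Suppose that the pencil is nondegenerate and that no irreducible factor of $D$ is homogeneous in the second group of variables. Put $t=N|z|^2$ and $\mathcal P_1(t)=\mathbb E\mathcal N(t)/t$, counting zero modes with multiplicity. On $t>0$, the mean density $r_1$ of eigenvalues and the density $o_1$ weighted by $\Omega_{aa}$ are*
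$$
r_1=(t\mathcal P_1)',\qquad o_1=1+\mathcal P_1-\frac{t\mathcal P_1}{N}. \tag{11}
$$

The assumption on the factors excludes decoupled parts with only zero or infinite eigenvalues. Equation (11) is the hard-edge relation $\mathcal O_1\propto1+\mathcal P_1$ of Ref. [4], now on any graph. It includes the $1/|z|^2$ enhancement caused by protected zero modes. A macroscopic relation between overlaps and the radial counting function is known for bi-unitarily invariant matrices [18].

### E. Eigenvector Entropy

We return to the pencil (2). Define the mean entropy and the compressibility at scale $t$ by
$$
S=\Big\langle-\sum_ep_a(e)\log p_a(e)\Big\rangle,\qquad \chi(t)=\langle\mathcal N(t)\rangle-\mathbb E\mathcal N(t). \tag{12}
$$
On a lattice, $p_a(x,y)\propto\sigma_{xy}^2|L_a(x)|^2|R_a(y)|^2$. The quantity $1-\chi(t)$ is the part of the correlation hole within the disc of size $t$.

**Theorem 4.** *Suppose that $D$ has degree at most one in each variable, as happens when every $X_e$ has rank one. Then, with an absolute constant $C$,*
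$$
\left|S-\int_0^N[1-\chi(t)]\frac{dt}t\right|\le C\,\frac MN. \tag{13}
$$
*Suppose further that, as $N\to\infty$, both $M/N$ and $\sup_{t\le1}r_2(t)$ stay bounded. Then $D_1=\lim S/\log N$ exists if and only if $\chi=\lim(\log N)^{-1}\int_1^N\chi(t)\,dt/t$ exists, and in that case*
$$
D_1+\chi=1. \tag{14}
$$

The ratio $M/N$ is bounded for finite-range lattices in any dimension. The error in Eq. (13) is uniform in the disorder strength, so the sum rule also applies exactly at a critical point.

## III. Ward Identities for Gaussian Pencils

### A. Conditioning on an Eigenvalue

This subsection applies to both models. In each, the eigenvalues are the $N$ roots of $D(\xi-z\zeta)$. The entries of $\zeta$ are independent and rotation invariant, with $\mathbb E|\zeta_e|^2=1$. For the Anderson model this representation is derived in Sec. IV A.

Let $\gamma_s$ be the complex Gaussian density of variance $s$ per coordinate, and let $\gamma=\gamma_1$. The dot product is bilinear, $\partial=(\partial/\partial\xi_e)_e$, and $\Delta=\partial\cdot\bar\partial$. Thus $\partial_s\gamma_s=\Delta\gamma_s$.

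Put $f=\log|D|^2$. Let $V$ be the smooth part of $\{D=0\}$, let $dA$ be its surface measure, and let $n=\partial D/|\partial D|$ on $V$. The Poincaré–Lelong formula [19] states that, as tempered distributions,
$$
\partial_e\bar\partial_{e'}f=\pi\,n_e\bar n_{e'}\,dA. \tag{15}
$$

Implicit differentiation gives $v_a=n/(n\cdot\zeta)$, evaluated at $\eta_a=\xi-z_a\zeta$. The map $(z,\eta)\mapsto\eta+z\zeta$ on $\mathbb C\times V$ has Jacobian $|n\cdot\zeta|^2$. The area formula therefore gives
$$
\mathbb E\sum_ah(z_a,\eta_a,\zeta)=\mathbb E_\zeta\int d^2z\int_VdA(\eta)\,|n\cdot\zeta|^2\,\gamma(\eta+z\zeta)\,h(z,\eta,\zeta). \tag{16}
$$
This density is continuous in $z$, and its value at $z=0$ defines the conditioning. Hence $Z=\pi\int\gamma\,dA$.

Let $\mathbf E$ denote the average in which $\xi$ has the law $\pi\gamma\,dA/Z$ and $\zeta$ independently keeps its original law. With $\alpha=n\cdot\zeta$,
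$$
\langle h\rangle=\mathbf E\big[|\alpha|^2h\big],\qquad v_a=\frac n\alpha,\qquad \Omega_{aa}=|\alpha|^{-2},\qquad p_a(e)=|n_e|^2. \tag{17}
$$
In particular, $\langle\Omega_{aa}\rangle=1$. Since $\mathbb E_\zeta|\alpha|^2=1$, the two averages agree on functions of $\xi$ alone.

We will use four elementary facts.

(i) A generic line through a point of $V$ meets $\{D=0\}$ only at smooth points, and transversally. The roots are therefore simple for $\zeta$ outside a proper algebraic set, and partial fractions give
$$
\partial f(\xi-z\zeta)=\sum_b\frac{v_b}{z_b-z}. \tag{18}
$$

(ii) By Jensen's formula, applying $s\partial_s$ to the mean of $f(\xi-z\zeta)$ over $|z|^2=s$ gives $\mathcal N(s)$. All our averages are invariant under a common phase rotation of $\zeta$, so they include this circular mean. We write
$$
m=\mathbf E\mathcal N,\qquad \nu=\langle\mathcal N\rangle .
$$

(iii) If $D$ has degree one in $\xi_e$, then $f=f^{(e)}+\log|\xi_e-\lambda_e|^2$. Here $f^{(e)}=\log|\partial_eD|^2$ and $\lambda_e$ do not depend on $\xi_e$. Equation (15) with $e'=e$ becomes
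$$
Z\,\mathbf E\big[|n_e|^2h\big]=\mathbb E\Big[e^{-|\lambda_e|^2}\,h\big|_{\xi_e=\lambda_e}\Big]. \tag{19}
$$

(iv) Suppose that $\nu-ct=(tX)'+\mathcal E$ on an interval $(0,t_0)$, with $X$ bounded and locally absolutely continuous and $\mathcal E$ bounded. Since $d\nu=r_2\,dt$ for $t>0$, integration by parts gives
$$
\int_0^tt'[r_2(t')-c]\,dt'=t^2X'+t\,\mathcal E-\int_0^t\mathcal E\,dt'. \tag{20}
$$

### B. Bulk Overlaps: Proof of Theorem 1

We first express the three correlation functions through the smooth function $F_s=\gamma_s*f$. Both $F_s$ and its derivatives grow at most polynomially.

For fixed $\xi$, apply the area formula to $(z,\eta)\mapsto\zeta=(\xi-\eta)/z$. This gives
$$
\mathbb E_\zeta\sum_{z_b\ne0}h(z_b,\eta_b)=\int d^2z\int_VdA(\eta)\,|n(\eta)\cdot\zeta|^2\,\gamma_{|z|^2}(\xi-\eta)\,h(z,\eta). \tag{21}
$$
The Jacobians in Eqs. (17) and (21) cancel the denominators of the overlaps. The densities in Eq. (6) therefore exist and are continuous. With the weight $\Omega_{bb}$, the density in $s$ from Eq. (21) is $\Delta F_s(\xi)=\partial_sF_s(\xi)$. Together with Jensen's formula, this gives
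$$
t\,w_2=s\,\partial_s\mathbf EF_s=m. \tag{22}
$$

Next define the real function
$$
Y(s)=s\,\mathbf E\sum_{e,e'}\bar n_en_{e'}\,\partial_e\bar\partial_{e'}F_s .
$$
Gaussian integration by parts in $\zeta$ gives
$$
\big\langle f(\xi-\sqrt s\,\zeta)\big\rangle=\mathbf EF_s+Y,\qquad
-\sqrt s\,\mathbf E\big[\alpha\,\bar n\cdot\partial f(\xi-\sqrt s\,\zeta)\big]=Y. \tag{23}
$$
The second integral converges absolutely, because $\partial_ef$ is a sum of at most $N$ simple poles of unit residue in $\xi_e$. By Eqs. (17) and (18), it equals $\langle\sum_b\Omega_{ba}\sqrt s/(\sqrt s-z_b)\rangle$. The phase average turns the last fraction into the indicator of $|z_b|^2<s$. Applying also Jensen's formula to the first identity, we obtain
$$
o_2=Y',\qquad \nu=m+tY'. \tag{24}
$$

It remains to relate $m$ and $Y$, and this is where homogeneity enters. The space $L^2(\gamma)$ is the orthogonal sum of the complex Hermite spaces of bidegree $(j,k)$ [20]. On such a space,
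$$
\mathcal L=\sum_e\partial_e^*\partial_e=\xi\cdot\partial-\Delta
$$
acts as $j$, and $\bar{\mathcal L}$ acts as $k$. The Mehler average $g\mapsto\mathbb E_\zeta\, g(\theta\xi+\sqrt{1-\theta^2}\,\zeta)$ acts as $\theta^{j+k}$.

Since $f(\lambda\xi)=f(\xi)+N\log|\lambda|^2$, we have $f=\sum_{k\ge0}f_k$ with $f_k$ of bidegree $(k,k)$. The same scaling, with $\theta^2=1/(1+s)$, gives
$$
\Delta f=N-\mathcal Lf,\qquad F_s=N\log(1+s)+\sum_{k\ge0}(1+s)^{-k}f_k. \tag{25}
$$
The first identity implies $Z=N$. Define
$$
K(k)=\frac{k^2\|f_k\|^2}{N},\qquad \mathcal K(s)=\sum_{k\ge1}K(k)(1+s)^{-k}.
$$
By Eq. (15) and integration by parts,
$$
N\,\mathbf EF_s=\int(NF_s-f\,\mathcal LF_s)\,\gamma,\qquad
\frac{NY}s=\sum_{e,e'}\int\overline{\partial_e\bar\partial_{e'}f}\;\partial_e\bar\partial_{e'}F_s\,\gamma=\int f\,(\mathcal L\bar{\mathcal L}F_s)\,\gamma .
$$
Substituting Eq. (25), we find
$$
\mathbf EF_s=\mathbb Ef+N\log(1+s)-\sum_{k\ge1}\frac{K(k)}k(1+s)^{-k},\qquad Y=s\mathcal K. \tag{26}
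$$
Hence
$$
(1+s)\,m=t+Y,\qquad Y=\tfrac12t(\mathcal P_2-1). \tag{27}
$$
Equations (22), (24), and (27), with $r_2=\nu'$, give Eq. (8).

They also give $\nu-t=(tY)'-tm/N$. The function $Y$ is bounded near $0$ because $m\le N$. Equation (20) now shows that the middle expression in Eq. (9) equals
$$
\frac1N\Big[m(t)-\frac1{t^2}\int_0^tt'm(t')\,dt'\Big].
$$
This lies between $0$ and $m/N$, since $m$ is nonnegative and nondecreasing. Finally, eliminating $Y$ gives $\nu+t=(1+s)(tm)'\ge m$. This proves Eq. (9). ∎

### C. Hard-Edge Overlaps: Proof of Theorem 3

Use subscripts $+$ and $-$ for the first and second groups. The eigenvalues are the roots of $D(\xi,-z\zeta)$. At a nonzero root, $v_a=n/(n_-\cdot\zeta)$.

The denominator is nonzero almost everywhere on $V$. Otherwise, an irreducible factor $D_0$ of $D$ would divide $\eta_-\cdot\partial_-D_0$. Comparing degrees, $D_0$ would then be homogeneous in $\eta_-$, which we excluded.

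Apply the area formula to $(z,\eta)\mapsto(\eta_+,-\eta_-/z)$. The intensity of $(z_a,\eta_a)$ is
$$
|n_-\cdot\zeta|^2\,\gamma(\eta_+)\gamma_s(\eta_-)\,dA\,d^2z .
$$
The two groups therefore contribute $\pi\int|n_\pm|^2\gamma(\eta_+)\gamma_s(\eta_-)\,dA$ to the overlap density in $s$. By Eq. (15), these contributions are $\partial_r\Phi$ and $\partial_s\Phi$ at $r=1$, where
$$
\Phi(r,s)=\mathbb Ef(\sqrt r\,\xi,\sqrt s\,\zeta).
$$
Jensen's formula gives $s\partial_s\Phi(1,s)=\mathbb E\mathcal N$, including zero modes. Homogeneity gives $r\partial_r\Phi+s\partial_s\Phi=N$. The overlap density in $s$ is thus
$$
N-\mathbb E\mathcal N+\frac{\mathbb E\mathcal N}{s}.
$$
Dividing by $N$ gives $o_1$. The formula for $r_1$ follows from the definition of $\mathcal P_1$. ∎

### D. Eigenvector Entropy: Proof of Theorem 4

We discard variables on which $D$ does not depend, and note that $M\ge N$. The plan is to compare both sides of the sum rule with
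$$
\Gamma=\mathbf E\log|\partial D|^2-\mathbb Ef .
$$

*The entropy.* Put $a_e=e^{-|\lambda_e|^2}$. Equation (19) gives $\sum_e\mathbb Ea_e=N$. Since $\log|n_e|^2=f^{(e)}-\log|\partial D|^2$, it also gives
$$
S=\Gamma-\frac1N\sum_e\mathbb E\big[a_e(f^{(e)}-\mathbb Ef)\big]. \tag{28}
$$
In particular, $\Gamma$ is finite.

Let $\mathbb E_e$ average over $\xi_e$ only, and write
$$
f-\mathbb Ef=g_e+q_e,\qquad g_e=\mathbb E_ef-\mathbb Ef,\qquad q_e=f-\mathbb E_ef .
$$
For a standard complex Gaussian $\xi_e$, the variable $\log|\xi_e-\lambda|^2-\log(1+|\lambda|^2)$ has a fourth moment bounded uniformly in $\lambda$. Therefore
$$
\mathbb E_eq_e^4\le C,\qquad a_e\,|\mathbb E_ef-f^{(e)}|\le C. \tag{29}
$$
So the sum in Eq. (28) is $\sum_e\mathbb E[a_eg_e]+O(M)$.

The variables $g_e$ can be of size $\sqrt M$, but scale invariance produces a cancellation. We have
$$
\int(f-\mathbb Ef)^2\gamma_r=\operatorname{Var}f+(N\log r)^2 .
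$$
Differentiating at $r=1$ gives
$$
\sum_e\mathbb E\big[(|\xi_e|^2-1)(g_e+q_e)^2\big]=0. \tag{30}
$$
The terms containing $g_e^2$ vanish. Since $(|\xi_e|^2-1)\gamma=\partial_e\bar\partial_e\gamma$, we have $\mathbb E_e[(|\xi_e|^2-1)q_e]=a_e$. The terms containing $q_e^2$ are bounded by Eq. (29). Thus $\sum_e\mathbb E[a_eg_e]=O(M)$, and
$$
S=\Gamma+O(M/N). \tag{31}
$$

*The correlation hole.* Jensen's formula on $|z|=1$, with and without conditioning, reads
$$
\langle f(\xi-\zeta)\rangle=\big\langle\log|\zeta\cdot\partial D|^2\big\rangle+\int_0^1(\nu-1)\frac{ds}s,\qquad
\mathbb Ef(\xi-\zeta)=\mathbb Ef+\int_0^1\mathbb E\mathcal N\,\frac{ds}s .
$$
Subtract these identities and use Eqs. (23) and (26):
$$
\int_0^N[1-\chi(t)]\frac{dt}t=\Gamma+\langle\log|\alpha|^2\rangle-\frac1N\sum_{k\ge1}(k^2-k)2^{-k}\|f_k\|^2. \tag{32}
$$
The second term is an absolute constant, because $\alpha$ is a standard complex Gaussian under $\mathbf E$. The sum is at most $C\operatorname{Var}f$. The Efron–Stein inequality [21] gives $\operatorname{Var}f\le\sum_e\mathbb Eq_e^2\le CM$. Equations (31) and (32) prove Eq. (13).

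If $r_2$ is bounded on $(0,1]$, then $|1-\chi(t)|\le Ct$ there, since $\mathbb E\mathcal N=t/(1+t/N)$. The range $t\le1$ then contributes $O(1)$ to Eq. (13). Dividing by $\log N$ proves the second statement. ∎

## IV. Random-Phase Anderson Models

We now prove Theorem 2. Constants may depend on $\rho$ and $t_0$, but not on $N$ or the law of $T$.

### A. Gauge Transformation

Let the $\zeta_x$ be independent uniform phases, and put $U=\operatorname{diag}(\bar\zeta)$. By assumption, $H$ has the law of $UH$ or of $U^{1/2}HU^{1/2}$. These two matrices are conjugate by a diagonal matrix. Their eigenvalues are the roots of $D(\xi-z\zeta)$, where
$$
D(\xi)=\det(T+\operatorname{diag}\xi).
$$
The velocities change only by the phases $\zeta_x$, which cancel in Eq. (4).

Section III A therefore applies, with the integrals defining $Z$ and $\mathbf E$ also averaged over $T$. Equation (19) gives $Z\le N$. There are two new difficulties: $\zeta$ is not Gaussian, and $D$ is not homogeneous. Each produces an error term.

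By (iii), $\partial_xf(\xi-\sqrt s\,\zeta)=1/(d_x-\sqrt s\,\zeta_x)$, where $d_x=\xi_x-\lambda_x(\xi-\sqrt s\,\zeta)$ does not depend on $\zeta_x$. Let $1_x$ be the indicator of $|d_x|^2<s$. For $|d_x|^2\neq s$, expansion in a geometric series gives
$$
\mathbb E_{\zeta_x}\frac{\{1,\ \zeta_x,\ \zeta_x^2\}}{d_x-\sqrt s\,\zeta_x}
=\Big\{\frac{1-1_x}{d_x},\ -\frac{1_x}{\sqrt s},\ -\frac{d_x1_x}{s}\Big\}. \tag{33}
$$

### B. Two Ward Identities

In this subsection we add an independent Gaussian vector of variance $\delta$ to the argument $\xi-\sqrt s\,\zeta$ and average over it. This replaces $f$ by $f_\delta=\gamma_\delta*f$, whose derivatives are bounded uniformly in $T$. The law of $\xi$ and the vector $n$ are unchanged. The Appendix removes $\delta$.

Put
$$
u=f_\delta(\xi-\sqrt s\,\zeta),\qquad u_x=-\sqrt s\,\zeta_x\,\partial_xf_\delta(\xi-\sqrt s\,\zeta),\qquad F_s=\mathbb E_\zeta u .
$$
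Then $s\partial_su=\operatorname{Re}\sum_xu_x$. Jensen's formula and Eq. (33) give, for each $T$ and $\xi$,
$$
s\partial_sF_s=\mathbb E_\zeta\mathcal N=\sum_x\mathbb E_\zeta1_x. \tag{34}
$$
With $\alpha_x=\alpha-n_x\zeta_x$, define
$$
\begin{aligned}
Y&=\operatorname{Re}\mathbf E\sum_x\alpha\,\bar n_x\bar\zeta_xu_x
=\operatorname{Re}\mathbf E\sum_x\Big[|n_x|^21_x-\bar n_x\alpha_x\frac{\sqrt s}{d_x}(1-1_x)\Big],\\
Q&=\operatorname{Re}\mathbf E\sum_x\bar\alpha\,n_x\zeta_xu_x
=\operatorname{Re}\mathbf E\sum_x\Big[|n_x|^2+n_x\bar\alpha_x\frac{d_x}{\sqrt s}\Big]1_x .
\end{aligned} \tag{35}
$$
The second expressions follow from Eq. (33). The Appendix shows that $o_2=Y'$ at $\delta=0$.

*First identity.* The derivative of $\alpha\bar n_x\bar\zeta_xu$ with respect to the phase of $\zeta_x$ is
$$
i\big[(|n_x|^2-\alpha\bar n_x\bar\zeta_x)u+\alpha\bar n_x\bar\zeta_x(u_x-\bar u_x)\big].
$$
Its average over $\zeta$ vanishes. Summing over $x$ gives $\mathbf E[(|\alpha|^2-1)u]=Y-Q$, with the $\zeta$ average taken first. Applying $s\partial_s$, we obtain
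$$
\nu-m=t\,(Y-Q)'. \tag{36}
$$

*Second identity.* We integrate by parts along $V$. Pair the identity $\bar\partial_y\Delta f=\sum_x\bar\partial_x(\partial_x\bar\partial_yf)$ with $W_y\gamma$, where $W$ is smooth with polynomially bounded derivatives. By Eq. (15),
$$
\mathbf E\sum_y(\bar\partial_y-\bar n_y\,n\cdot\bar\partial)W_y=\mathbf E[\xi^\perp\cdot W],\qquad \xi^\perp=\xi-(n\cdot\xi)\,\bar n. \tag{37}
$$
For real $\psi$, the choice $W=\bar\xi\,\psi$ gives
$$
\mathbf E[\xi^\perp\cdot\partial \psi]=\mathbf E[G\psi],\qquad G=|\xi|^2-|n\cdot\xi|^2-N+1. \tag{38}
$$

Now let $W_y$ be the mean of $\partial_yf_\delta(\xi-\sqrt s\,\zeta)$ with $\zeta_y$ uniform in the unit *disc* and the other entries on the circle. Green's formula states that the circle mean of $\zeta_y\psi$ equals the disc mean of $\partial \psi/\partial\bar\zeta_y$. Hence
$$
m=s\operatorname{Re}\mathbf E\sum_y\bar\partial_yW_y,\qquad
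Y=s\operatorname{Re}\mathbf E\sum_y\bar n_y\,n\cdot\bar\partial W_y .
$$
Equation (37) gives $m-Y=s\operatorname{Re}\mathbf E[\xi^\perp\cdot W]$.

The disc mean of $1/(d_y-\sqrt s\,\zeta_y)$ exceeds its circle mean by $\bar d_y1_y/s$. Thus $W_y=\partial_yF_s+\mathbb E_\zeta[\bar d_y1_y]/s$. Set
$$
s_0=t_0/Z,\qquad c=Z^{-1}\operatorname{Re}\mathbf E[\xi^\perp\cdot\partial F_{s_0}].
$$
Using Eq. (38) with $\psi=F_{s_0}-F_s$, we find
$$
m-Y=ct+\mathcal E_1,\qquad
\mathcal E_1=-s\,\mathbf E[G(F_{s_0}-F_s)]+\operatorname{Re}\mathbf E\sum_y\xi_y^\perp\bar d_y1_y. \tag{39}
$$

### C. A Priori Bounds

From now on $\delta=0$. Eigenvalues of non-Hermitian matrices do not interlace. The following lemma uses instead the fact that one site can change $F_s$ only logarithmically.

**Lemma.** *Let $h=F_{3s_0}-F_{s_0}$, and assume $3s_0\le1$ and $N\ge2$. Then $\mathbb E_\zeta\mathcal N(s_0)\le h$ and $\mathbf Eh^2\le C\log^2N$.*

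*Proof.* The first claim follows from Eq. (34), since $\mathcal N$ is nondecreasing and $\log3>1$.

Averaging over $\zeta_x$ gives
$$
F_s=\mathbb E_\zeta\big[f^{(x)}+\log\max(|\xi_x-\lambda_x|^2,s)\big].
$$
Here $f^{(x)}$ and $\lambda_x$ are evaluated at $\xi-\sqrt s\,\zeta$ and do not depend on $\xi_x$. For $s\le1$ and any complex $\lambda$,
$$
\frac{s}{4(1+|\xi_x|^2)}\le\frac{\max(|\xi_x-\lambda|^2,s)}{1+|\lambda|^2}\le1+|\xi_x|^2 .
$$
Since $s_0\ge t_0/N$, there is a function $h_x$ independent of $\xi_x$ such that, for every $\xi$,
$$
|h-h_x|\le C\log N+2\log(1+|\xi_x|^2). \tag{40}
$$

By Eq. (34), $h=\int_{s_0}^{3s_0}\sum_x\mathbb E_\zeta1_x\,ds/s$. Given all other variables, $1_x$ confines $\xi_x$ to a disc of area $\pi s$. Hence $\mathbb Eh\le2Ns_0\le C$, and so $\mathbb E|h_x|\le C\log N$.

To estimate $h^2$, use the integral representation for one factor and Eq. (40) for the other. Integrating over $\xi_x$ first gives
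$$
\mathbb Eh^2\le2s_0\sum_x\big(\mathbb E|h_x|+C\log N\big)\le C\log N .
$$
Thus $\mathbb Eh_x^2\le C\log^2N$. Finally, Eqs. (19) and (40) give
$$
\mathbf Eh^2\le\frac CZ\sum_x\big(\mathbb Eh_x^2+\log^2N\big)\le C\log^2N. \qquad ∎
$$

For $s\le s_0$, the lemma implies
$$
m\le C\log N,\qquad 0\le F_{s_0}-F_s\le h\log(s_0/s). \tag{41}
$$

We also need moments of $\xi$. Equation (19) and $Z\ge\rho N$ give
$$
\mathbf E(|\xi|^2-N)^2\le CN,\qquad \mathbf E\sum_y|\xi_y|^4\le CN .
$$
Equation (38) with $\psi=1$ gives $\mathbf EG=0$, so $\mathbf E|n\cdot\xi|^2\le C\sqrt N$. From $|n\cdot\xi|^2\le|\xi|^2$ we get
$$
|n\cdot\xi|^4\le2N|n\cdot\xi|^2+(|\xi|^2-N)^2 .
$$
Therefore
$$
\mathbf EG^2\le CN^{3/2}. \tag{42}
$$

### D. Proof of Theorem 2

Let $s\le s_0$. Recall that $\sum_x\mathbf E1_x=m$ and $I=\mathbf E\sum_x|n_x|^4$, and note that $\mathbb E_\zeta|\alpha_x|^4\le2$. Hölder's inequality in Eq. (35) gives
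$$
|Q|\le\Big(\mathbf E\sum_x|n_x|^4(1+|\alpha_x|)^4\Big)^{1/4}m^{3/4}\le C(I\log^3N)^{1/4}. \tag{43}
$$

By Eq. (41), the first term of $\mathcal E_1$ is at most $s_0(\mathbf EG^2\,\mathbf Eh^2)^{1/2}$ in absolute value. For the second term, use $|d_y|1_y\le\sqrt{s_0}\,1_y$ and $|\xi^\perp_y|\le|\xi_y|+|n\cdot\xi||n_y|$. It is then at most
$$
\sqrt{s_0}\,\Big[\Big(\mathbf E\sum_y|\xi_y|^4\Big)^{1/4}m^{3/4}+\big(\mathbf E|n\cdot\xi|^2\big)^{1/2}m^{1/2}\Big].
$$
Since $s_0\le C/N$, the bounds of Sec. IV C give
$$
|\mathcal E_1|\le CN^{-1/4}\log N. \tag{44}
$$

Put $X=Y-Q$ and $\mathcal E=Q+\mathcal E_1$. By Eq. (35), $X$ is bounded at fixed $N$. Equations (36) and (39) give $\nu-ct=(tX)'+\mathcal E$. Using Eq. (20) and $o_2=X'+Q'$, we obtain
$$
o_2-\frac1{t^2}\int_0^tt'[r_2(t')-c]\,dt'=Q'-\frac{\mathcal E}t+\frac1{t^2}\int_0^t\mathcal E\,dt' .
$$
Integrate against $g$, move the derivative from $Q$ to $g$, and apply Eqs. (43) and (44). This proves Eq. (10).

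For the second statement, test with a nonzero $g\ge0$ to see that $c$ converges. The limiting functions satisfy Eq. (1) on $(0,t_0)$ with the subtracted $1$ replaced by $c$. This identity determines $c$, so its limit does not depend on $t_0$. Letting $t\to\infty$ gives $0=(1-c)/2$. ∎

## V. Solvable Examples

### A. The Spherical Ensemble

For $\sigma_{xy}=1$, the pencil is the spherical ensemble, which is determinantal [15]. Its pair correlation is $R_1(0)R_1(z)[1-(1+s)^{1-N}]$, so $\chi=(1+s)^{-N}$. Equations (24) and (27) read $\chi=s\,\partial_sY+Y/(1+s)$. The solution that is bounded at $0$ is
$$
Y=\frac{1+s}{Ns}\big[1-(1+s)^{-N}\big],\qquad\text{so that}\qquad K(k)=\frac{\min(k,N)}N .
$$
This is the form factor of the circular unitary ensemble. As $N\to\infty$, we recover $\mathcal P_2=1+2(1-e^{-t})/t^2$ and the Chalker–Mehlig function $o_2=-[1-(1+t)e^{-t}]/t^2$.

### B. Failure for the Unweighted Overlap

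Take the direct sum of two independent Ginibre matrices of sizes $\mu_1N$ and $\mu_2N$, each normalized to the unit disc, with $\mu_1+\mu_2=1$. Its level statistics lie between those of the Ginibre and Poisson ensembles. In the large-$N$ limit, $r_2(0)-1=-\sum_j\mu_j^2$. Equation (1) would therefore require $o_2(0)=-\frac12\sum_j\mu_j^2$.

By Ref. [2], block $j$ has mean $O_{aa}\simeq\mu_jN$ at the origin. Its normalized off-diagonal overlap at contact is $-\mu_j/2$ in the common unfolded variable. Normalizing by the total diagonal overlap, as in Ref. [4], gives
$$
o_2^{\rm unweighted}(0)=-\frac12\,\frac{\sum_j\mu_j^3}{\sum_j\mu_j^2}.
$$
For $(\mu_1,\mu_2)=(1/3,2/3)$, this is $-3/10$, whereas Eq. (1) requires $-5/18$. Weighting block $j$ by its entry variance $1/(\mu_jN)$, as in Eq. (5), restores the relation.

## VI. Conclusion

The relations found in Ref. [4] extend beyond the random-matrix regime when overlaps are weighted by the disorder covariance. For nondegenerate Gaussian pencils, their finite-size forms are exact. For random-phase Anderson models, the bulk relation holds at the band center under the weak delocalization condition and the other hypotheses of Theorem 2. For finite-range rank-one pencils, the correlation hole also determines the eigenvector entropy up to a bounded error.

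We have not proved that these models have a localization transition, or that their critical limits exist. The theorems constrain any such limit that meets their hypotheses. The hard-edge and entropy results are proved only for pencils. Theorem 2 does not cover nonzero energies or the Hermitian hopping simulated in Ref. [4], because the gauge transformation is unavailable there. It also remains open whether, for a general pencil, $K(k)$ is the form factor of an actual unitary system.

## Appendix: Limiting Steps for the Anderson Model

**Removing the smoothing.** Fix $T$, $\xi$, and $\zeta$. The function $d_x(z)=\xi_x-\lambda_x(\xi-z\zeta)$ is rational, and the Schur complement formula shows that $d_x(z)/z\to0$ as $z\to\infty$. Hence $|d_x(z)|\ne|z|$ for almost every $z$. By phase invariance and Fubini's theorem, $|d_x|^2\ne s$ almost surely for almost every $s$.

At fixed $N$, the last expressions in Eqs. (34) and (35) have bounded integrands. The last term of Eq. (39) is dominated by $\sqrt s\sum_y|\xi^\perp_y|$. These quantities therefore converge as $\delta\to0$, for almost every $s$.

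The count $\mathcal N\le N$ converges by continuity of the roots. So does $F_{s_0}-F_s=\int_s^{s_0}\mathbb E_\zeta\mathcal N\,ds'/s'$. Equation (33) gives $|\partial_xF_{s_0}|\le s_0^{-1/2}$, so $c$ converges along a subsequence. Thus Eqs. (34) and (39) hold at $\delta=0$ for almost every $s$. Equation (36) holds in integrated form, so $Y-Q$ has a locally absolutely continuous version.

**Identifying the overlap.** For smooth $h$ with compact support in $(0,\infty)$, Eq. (18) gives
$$
\pi\sum_bh(|z_b|^2)\,v_b(x)=\int\frac{dh}{ds}(|z|^2)\;z\,\partial_xf(\xi-z\zeta)\,d^2z. \tag{A1}
$$
We multiply by $\alpha\bar n_x$ and average, first over $\zeta_x=e^{i\theta_x}$.

On the left, $\partial z_b/\partial\theta_x=-iz_b\zeta_xv_b(x)$. The moving nonzero roots trace the curve $|d_x(z)|=|z|$, visiting each point at most once. This curve is real algebraic of degree at most $2N$. By Crofton's formula, its length in a disc of radius $R$ is at most $CNR$. The $\theta_x$ average of $\sum_{0<|z_b|\le R}|z_bv_b(x)|$ is therefore bounded uniformly in all other variables. This proves that $o_2\,dt$ is a locally finite signed measure on $(0,\infty)$.

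On the right, the $\zeta_x$ average of $|z\,\partial_xf|$ is at most
$$
C\big(1+\log_+\big||d_x(z)/z|-1\big|^{-1}\big),
$$
which is locally integrable in $z$. We may thus exchange the $z$ and $\zeta_x$ integrals. Equation (33) then gives the bounded integrand of Eq. (35), which can be averaged over the remaining variables. Summing over $x$ and using Eq. (17), we obtain
$$
\Big\langle\sum_{b\ne a}h(|z_b|^2)\operatorname{Re}\Omega_{ab}\Big\rangle=-\int\frac{dh}{ds}\,Y\,ds .
$$
This is the identity $o_2=Y'$.
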